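\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\emp}{\varnothing}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\codim}{codim}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

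\begin{document}

\title{On the number of tests needed for the convexity\\ of piecewise affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Fix $N$ closed convex pieces with nonempty interiors whose union is a convex
subset of $\RR^d$, where $d\geq2$. The usual way to check that a continuous
function, affine on each piece, is convex is to perform one test on every wall
between two pieces. There may be $\binom N2$ walls. We prove that
$\min\{d(N-1),4N^{4/3}\}$ tests suffice, at points that depend only on the
pieces. We also construct, for every fixed $d$, pieces that require
$(\lfloor d/2\rfloor-o(1))N$ tests, and we show that the worst case is of order
$dN$ whenever $N\geq2^{d+1}$. An example in $\RR^4$ shows that all $\binom N2$
walls may be needed when the components are quadratic.
\end{abstract}

\section{Introduction}

Consider, for $N\geq3$, the sets
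\begin{equation}
A_i:=\menge{x\in\RR^N}{x_i=\max\{x_1,\ldots,x_N\}},\qquad i\in\{1,\ldots,N\},
\end{equation}
and a function $f\colon\RR^N\to\RR$ that is affine on each of them. Any two of
these sets share a wall, and the formulas for $f$ on $A_i$ and on $A_j$ differ by
$t_{ij}(x_i-x_j)$ for some $t_{ij}\in\RR$. Adding the differences for three
indices at a time shows that all $t_{ij}$ have a common value $t$. Hence $f$ is
an affine function plus $t\max_ix_i$, and any one of the $\binom N2$ walls
decides whether $f$ is convex.

In contrast, if the pieces are $N$ parallel slabs, then there are only $N-1$
walls, but none can be ignored.

Can there be quadratically many walls, none of which can be ignored? The question
arises from the criterion of Bauschke, Lucet and Phan \cite[Theorem~5.1]{BLP}.
Suppose that $f$ is defined on a convex set $D\subseteq\RR^d$ with nonempty
interior, where $d\geq2$, by finitely many convex components $f_i$ that are
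continuous on their closed domains and agree where these meet. The criterion says
that $f$ is convex if the components active at $x$ have a common subgradient,
\begin{equation}\label{e:test}
\bigcap_{i\in I(x)}\partial f_i(x)\neq\emp,
\end{equation}
for every $x\in\inte D$ outside a finite exceptional set $E$. An arbitrary
infinite $E$ is not admissible, even for affine components
\cite[Example~7.3]{BLP}. For such components, however, Gagneux, Massias, Soubies
and Gribonval \cite{GMSG} reduce the criterion to one test on each wall.

Our aim is to determine \emph{how large the exceptional set can be made when the
pieces are fixed and the components are affine.} Let $\tau(d,N)$ be the number of
points at which \eqref{e:test} must be checked, in the worst case, for at most
$N$ closed convex pieces with nonempty interiors and convex union in $\RR^d$
(see Definition~\ref{d:test}). As in \cite{BLP}, the agreement of the components
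is a hypothesis and is not part of the test. For $d\geq2$ and $N\geq8$, we prove
\begin{equation}\label{e:summary}
\frac N4\min\Big\{\Big\lfloor\frac d2\Big\rfloor,
\Big\lfloor\frac{\log_2N}3\Big\rfloor\Big\}
\;\leq\;\tau(d,N)\;\leq\;\min\big\{d(N-1),\,4N^{4/3}\big\}.
\end{equation}
For fixed $d$ and $N\to\infty$, the lower bound improves to
$(\lfloor d/2\rfloor-o(1))N$. Thus $E$ may contain everything but $d(N-1)$
suitably chosen points, and for large $N$ this number is optimal up to a factor
of about $d/\lfloor d/2\rfloor$. The upper bound also applies to the number of
facets of the deformation cone of a polytope (see Corollary~\ref{c:type}).
Earlier work is discussed in Remark~\ref{r:earlier}.

Section~\ref{s:aux} contains auxiliary results on cones and polytopes.
Subdivisions and test sets are introduced in Section~\ref{s:sub}. In
Section~\ref{s:cone}, we count the facets of the cone of convex functions on a
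subdivision, and in Section~\ref{s:many} we construct subdivisions that need many
tests. The main results follow in Section~\ref{s:main}. Quadratic components are
treated in Section~\ref{s:quad}.

\noindent{\bf Notation:}
We work in $X=\RR^d$ with $d\geq2$. We write $\inte$, $\reli$, $\conv$ and $\aff$
for interior, relative interior, convex hull and affine hull, $\partial$ for the
subdifferential of convex analysis, and $\iota_A$ for the function equal to $0$
on $A$ and to $+\infty$ elsewhere. If $f$ is affine on a set $A$ with nonempty
interior, then $f[A]$ is the affine function on $X$ that agrees with $f$ on $A$.
A \emph{facet} of a polyhedron is a face whose dimension is one less than that of
the polyhedron. Finally, $[n]:=\{1,\ldots,n\}$, $t_+:=\max\{t,0\}$, and
$c(S):=\sum_{i\in S}c_i$.

\section{Cones and polytopes}\label{s:aux}

Let $V$ be a finite-dimensional real vector space and let $(\lambda_e)_{e\in W}$
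be a finite family of linear functionals on $V$. Set
\begin{subequations}\label{e:cone}
\begin{align}
C&:=\menge{f\in V}{(\forall e\in W)\ \lambda_e(f)\geq0};\\
W_0&:=\menge{e\in W}{\lambda_e\text{ vanishes on }C};\\
L&:=\menge{f\in V}{(\forall e\in W_0)\ \lambda_e(f)=0}.
\end{align}
\end{subequations}

\begin{fact}\label{f:cone}
{\rm(See \cite[Sections~8.1--8.4]{Sch}.)}
The cone $C$ spans $L$, and some $g\in C$ satisfies $\lambda_e(g)>0$ for all
$e\in W\smallsetminus W_0$. Every facet of $C$ equals $C\cap\ker\lambda_e$ for
some $e\in W\smallsetminus W_0$. If one such $e$ is chosen for each facet, then
the inequalities $\lambda_e\geq0$ describe $C$ within $L$, and none is redundant.
\end{fact}

The functionals on $L$ that define distinct facets span distinct extreme rays of
the dual cone of $C$ in $L^*$, which is pointed. A pointed cone has at most two
extreme rays in any plane. Therefore,
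\begin{equation}\label{e:three}
\text{the functionals on $L$ defining three distinct facets are linearly independent.}
\end{equation}

\begin{fact}[Steinitz]\label{f:steinitz}
{\rm(See \cite{Davis}.)}
A finite set that positively spans a $q$-dimensional vector space has a subset
with at most $2q$ elements that does the same.
\end{fact}

\begin{lemma}\label{l:describe}
If $C$ has $m$ facets, then $C$ is described within $V$ by at most
$m+2\codim L$ of the inequalities $\lambda_e\geq0$.
\end{lemma}
\begin{proof}
Let $e\in W_0$. By the Farkas lemma, $-\lambda_e$ is a nonnegative combination of
$(\lambda_{e'})_{e'\in W}$. Evaluating at the point $g$ of Fact~\ref{f:cone}, we
see that only indices in $W_0$ occur. Hence $(\lambda_e)_{e\in W_0}$ positively
spans the annihilator of $L$. By Fact~\ref{f:steinitz}, at most $2\codim L$ of the
inequalities describe $L$. Now add one inequality for each facet.
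\end{proof}

We will twice use the following elementary observation. If $G\subseteq X$ is
convex of dimension $d-1$, if $y\in\reli G$, and if $p\notin\aff G$, then
\begin{equation}\label{e:pyramid}
\text{$\conv(G\cup\{p\})$ contains all points near $y$ on the side of $\aff G$ where $p$ lies.}
\end{equation}

Fix $\ve>0$. For a polytope $K\subseteq X$ that contains a closed ball of radius
$\ve$, the centers of all such balls form a polytope. Let $z(K)$ be the unique
center of least norm. One may think of a ball that is attracted by the origin and
comes to rest in $K$.

\begin{lemma}[resting ball]\label{l:ball}
There is a set $\mcB(K)$ of facets of $K$, empty if $z(K)=0$, such that the
following hold:
\begin{enumerate}
\item The normals of the facets in $\mcB(K)$ are linearly independent.
\item If $K'\supseteq K$ is a polytope and $z(K')\neq z(K)$, then
$\reli G\subseteq\inte K'$ for some $G\in\mcB(K)$.
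\end{enumerate}
\end{lemma}
\begin{proof}
Write the facet inequalities of $K$ as $\scal{\nu_G}{x}\leq\beta_G$, where
$\|\nu_G\|=1$. The centers are the solutions of
$\scal{\nu_G}{x}\leq\beta_G-\ve$. Hence, with $z:=z(K)$, the vector $-z$ is a
nonnegative combination of those $\nu_G$ for which $\scal{\nu_G}{z}=\beta_G-\ve$.
By Carath\'eodory's theorem, a linearly independent subfamily suffices. Let
$\mcB(K)$ be the corresponding set of facets, with $\mcB(K):=\emp$ if $z=0$.

Suppose that $K'\supseteq K$ satisfies $\scal{\nu_G}{\cdot}\leq\beta_G$ for every
$G\in\mcB(K)$. Then $\scal{\nu_G}{z(K')-z}\leq0$ for these $G$, so
$\scal{z}{z(K')-z}\geq0$. Since $\|z(K')\|\leq\|z\|$, we obtain $z(K')=z$.
Consequently, if $z(K')\neq z$, then $K'$ has points strictly on both sides of
some $G\in\mcB(K)$, and \eqref{e:pyramid} gives $\reli G\subseteq\inte K'$.
\end{proof}

\section{Subdivisions and test sets}\label{s:sub}

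A \emph{subdivision} is a system $\mcA=\{A_i\}_{i\in I}$ of \emph{pieces} such that
\begin{subequations}\label{e:AA}
\begin{align}
&\text{$I$ is a set with $N\geq1$ elements;}\\
&\text{each $A_i$ is a closed convex subset of $X$ with nonempty interior;}\\
&\text{$D:=\textstyle\bigcup_{i\in I}A_i$ is convex.}
\end{align}
\end{subequations}
The pieces may overlap, and they need not meet face to face. From now on, $V$ is
the space of functions $f\colon D\to\RR$ that are affine on every piece. Such
functions are continuous because the pieces are closed. The \emph{components} of
$f\in V$ are $f_i:=f[A_i]+\iota_{A_i}$, and $I(x):=\menge{i\in I}{x\in A_i}$.
Both the pieces and the components form compatible systems in the sense of
\cite{BLP}.

Let $x\in\inte D$. The pieces that contain $x$ cover a neighborhood of $x$, and a
subgradient inequality for a convex function holds globally once it holds
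locally. Hence
\begin{equation}\label{e:local}
\text{\eqref{e:test} holds}\quad\Leftrightarrow\quad
\text{some affine $\ell$ satisfies $\ell(x)=f(x)$ and $\ell\leq f$ near $x$.}
\end{equation}
In particular, a convex $f$ satisfies \eqref{e:test} throughout $\inte D$.

\begin{definition}[test set]\label{d:test}
Assume \eqref{e:AA}. A set $T\subseteq\inte D$ is a \emph{test set} for $\mcA$ if
every $f\in V$ that satisfies \eqref{e:test} at all $x\in T$ is convex. We write
$\tau(\mcA)$ for the least cardinality of a test set, and $\tau(d,N)$ for the
supremum of $\tau(\mcA)$ over all subdivisions in $\RR^d$ with at most $N$ pieces.
\end{definition}

Thus $T$ is a test set exactly when the criterion of \cite{BLP} is valid on $V$
with $E=X\smallsetminus T$.

\begin{definition}[wall]
Assume \eqref{e:AA}. Two pieces $A_i$ and $A_j$ are \emph{adjacent} if
$\dim(A_i\cap A_j)\geq d-1$. If this dimension equals $d-1$, then $\{i,j\}$ is a
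\emph{wall}. The set of walls is denoted by $W$.
\end{definition}

Let $e=\{i,j\}$ be a wall. Then $A_i$ and $A_j$ have disjoint interiors, so there
is a unique affine function $h_{ij}$ with unit gradient such that $h_{ij}\leq0$ on
$A_i$ and $h_{ij}\geq0$ on $A_j$. The identity
\begin{equation}\label{e:jump}
(\forall f\in V)\quad f[A_j]-f[A_i]=\lambda_e(f)\,h_{ij}
\end{equation}
defines a linear functional $\lambda_e$ on $V$, which does not depend on the order
of $i$ and $j$. If two adjacent pieces do not form a wall, then
$f[A_i]=f[A_j]$ for every $f\in V$.

The next lemma is the familiar wall criterion (see Remark~\ref{r:earlier}). We
include a proof that covers our setting.

\begin{lemma}\label{l:wall}
Assume \eqref{e:AA} and let $f\in V$. Then the following hold:
\begin{enumerate}
\item\label{l:wall1} If $e=\{i,j\}\in W$ and $x\in\reli(A_i\cap A_j)$, then
$x\in\inte D$, and \eqref{e:test} holds at $x$ if and only if $\lambda_e(f)\geq0$.
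\item\label{l:wall2} $f$ is convex if and only if $\lambda_e(f)\geq0$ for every $e\in W$.
\item\label{l:wall3} Every family of pieces with convex union is connected under adjacency.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:wall1}: By \eqref{e:pyramid}, $A_i\cup A_j$ is a neighborhood of $x$. On
it, $f=f[A_i]+\lambda_e(f)(h_{ij})_+$. Now use \eqref{e:local}.

\ref{l:wall2}: Necessity follows from \ref{l:wall1}. For sufficiency, call a
segment \emph{generic} if it misses every set $A_i\cap A_j$ of dimension at most
$d-2$. The pairs of endpoints of generic segments are dense in $D\times D$. A
generic segment in $D$ splits into finitely many consecutive nondegenerate
segments, each contained in a piece, and consecutive pieces are equal or
adjacent. By \eqref{e:jump}, the slope of $f$ does not decrease at any break
point. So $f$ is convex on generic segments and, by continuity, on $D$.

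\ref{l:wall3}: Join interior points of two members of the family by a generic
segment, and split it as above, using members of the family only. The first and
last pieces obtained are equal or adjacent to the two given ones.
\end{proof}

\section{The cone of convex functions}\label{s:cone}

Throughout this section, assume \eqref{e:AA} and define $C$, $W_0$ and $L$ by
\eqref{e:cone} and \eqref{e:jump}. By Lemma~\ref{l:wall}, $C$ consists of the convex
members of $V$.

Every $f\in C$ equals $\max_{i\in I}f[A_i]$ on $D$. The \emph{cells} of $f$ are the
sets
\begin{equation}
\menge{x\in D}{f(x)=\ell(x)}=\menge{x\in D}{(\forall i\in I)\ \ell(x)\geq f[A_i](x)},
\end{equation}
where $\ell$ runs through the distinct functions among the $f[A_i]$. Such a cell
is convex and has nonempty interior. It is the union of the pieces with
$f[A_i]=\ell$, because this union is closed and every other piece meets the cell
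within a hyperplane.

Fix $g\in C$ as in Fact~\ref{f:cone}, and let $R_1,\ldots,R_r$ be its cells.

\begin{lemma}\label{l:span}
$L$ consists of the members of $V$ that are affine on each of $R_1,\ldots,R_r$.
Moreover, $\codim L\leq N-r$.
\end{lemma}
\begin{proof}
A wall belongs to $W_0$ if and only if its two pieces lie in the same cell of $g$.
Using Lemma~\ref{l:wall}\ref{l:wall3}, choose in each cell a spanning tree of the
adjacency graph of its pieces. These trees have $N-r$ edges in total. If
$\lambda_e(f)=0$ for those edges that are walls, then $f$ is affine on every cell
of $g$, and so $\lambda_e(f)=0$ for all $e\in W_0$. Both claims follow.
\end{proof}

Set $h^{ab}:=g[R_b]-g[R_a]$. If $\dim(R_a\cap R_b)=d-1$, then
\begin{equation}\label{e:mu}
(\forall f\in L)\quad f[R_b]-f[R_a]=\mu_{ab}(f)\,h^{ab}
\end{equation}
defines a linear functional $\mu_{ab}=\mu_{ba}$ on $L$. It is nonnegative on $C$,
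and $\mu_{ab}(g)=1$.

On a facet of $C$, some of the cells $R_a$ merge into one convex set. The resting
balls of these cells cannot all stay in place, so a wall that supports one of them
must have disappeared. This is the idea behind the next result.

\begin{proposition}\label{p:graph}
One can assign to every facet $F$ of $C$ an ordered pair $(a,b)\in[r]\times[r]$,
called the \emph{arc} of $F$, such that the following hold:
\begin{enumerate}
\item\label{p:graph1} $\dim(R_a\cap R_b)=d-1$ and $F=C\cap\ker\mu_{ab}$.
\item\label{p:graph2} For every $a$, the vectors $\nabla h^{ab}$ of the arcs $(a,b)$
leaving $a$ are linearly independent.
\item\label{p:graph3} No arc leaves $1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose a $d$-dimensional simplex in each $R_a$, and let $Q\subseteq D$ be the
convex hull of these simplices. The sets
\begin{equation}\label{e:Qa}
Q_a:=Q\cap R_a=\menge{x\in Q}{(\forall b\neq a)\ h^{ab}(x)\leq0}
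\end{equation}
are polytopes with nonempty and pairwise disjoint interiors. After a translation,
$0\in\inte Q_1$. Take $\ve>0$ so small that each $Q_a$ contains a ball of radius
$\ve$ and that $z(Q_1)=0$. The points $z(Q_a)\in\inte Q_a$ are pairwise distinct.

By \eqref{e:Qa}, for every facet $G$ of $Q_a$ that meets $\inte Q$, we can fix an
index $b=b(a,G)\neq a$ such that $h^{ab}$ vanishes on $G$. Then
$G\subseteq R_a\cap R_b$, so $\dim(R_a\cap R_b)=d-1$, and $\nabla h^{ab}$ is a
nonzero normal of $G$.

Now let $F$ be a facet of $C$ and take $f\in\reli F$. Since $\lambda_e(f)=0$ for
some $e\notin W_0$, some cell $R$ of $f$ contains at least two cells of $g$. The
set $K:=Q\cap R$ is a polytope. Because the points $z(Q_a)$ are distinct, there is
an index $a$ such that
\begin{equation}
R_a\subseteq R\quad\text{and}\quad z(Q_a)\neq z(K).
\end{equation}
Lemma~\ref{l:ball} yields $G\in\mcB(Q_a)$ with
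$\reli G\subseteq\inte K\subseteq\inte Q$. We assign to $F$ the arc $(a,b)$, where
$b:=b(a,G)$.

The convex set $R_b$ has nonempty interior and meets $\inte K$. Hence it shares an
open set with $R$, and $f[R_b]=f[R_a]$; that is, $\mu_{ab}(f)=0$. Thus
$C\cap\ker\mu_{ab}$ is a face of $C$ that contains a relative interior point of $F$
and does not contain $g$. It therefore equals $F$, which proves \ref{p:graph1}.
Distinct arcs leaving $a$ come from distinct members of $\mcB(Q_a)$, and
$\mcB(Q_1)=\emp$. This proves \ref{p:graph2} and \ref{p:graph3}.
\end{proof}

\begin{theorem}\label{t:facets}
The number $m$ of facets of $C$ satisfies
\begin{equation}
m\leq d(r-1)\quad\text{and}\quad m\leq r+6^{1/3}r^{4/3}.
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{p:graph}\ref{p:graph1}, the unordered pair $\{a,b\}$ determines
the facet. So the arcs form an orientation of a simple graph $\Gamma$ on $[r]$ with
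$m$ edges. At most $d$ arcs leave any vertex, and none leaves $1$. This gives the
first bound. We prove the second in three steps.

\emph{Step 1: $\Gamma$ has no cycle of length four.}
Suppose that $a,b,c,c'$ is such a cycle. Adding \eqref{e:mu} along it, we get
\begin{equation}
(\forall f\in L)\quad
\mu_{ab}(f)h^{ab}+\mu_{bc}(f)h^{bc}+\mu_{cc'}(f)h^{cc'}+\mu_{c'a}(f)h^{c'a}=0.
\end{equation}
By \eqref{e:three}, some $f\in L$ has $\mu_{ab}(f)=1$ and
$\mu_{cc'}(f)=\mu_{c'a}(f)=0$. Hence $h^{ab}$ is a multiple of $h^{bc}$. One of the
three distinct functions $g[R_a]$, $g[R_b]$, $g[R_c]$ is then a strict convex
combination of the other two. It can equal $g$ only where the other two agree.
This is absurd because its cell has nonempty interior.

\emph{Step 2: counting walks.}
Call a walk $a,b,b',c$ in $\Gamma$ \emph{admissible} if $(a,b)$ is an arc,
$b'\neq a$, and $c\neq b$. We claim that at most three admissible walks lead from
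a given $a$ to a given $c$. The three edges of such a walk are distinct, so
\eqref{e:three} and \eqref{e:mu} yield
\begin{equation}
\menge{\nabla\big(f[R_c]-f[R_a]\big)}{f\in L}
=\operatorname{span}\big\{\nabla h^{ab},\nabla h^{bb'},\nabla h^{b'c}\big\}.
\end{equation}
The left side depends only on $a$ and $c$. It has dimension at most three and
contains $\nabla h^{ab}$. By Proposition~\ref{p:graph}\ref{p:graph2}, there are at
most three choices for $b$. By Step~1, $b$ and $c$ determine $b'$.

\emph{Step 3: conclusion.}
Set $\delta:=m/r$. We may assume that $\delta>1$. Repeatedly deleting vertices of
degree less than $\delta$ cannot remove all $m$ edges. So $\Gamma$ has a subgraph
with $s\geq1$ vertices and minimum degree at least $\delta$. This subgraph has at
least $s\delta/2$ arcs, and each of them starts at least $(\delta-1)^2$ admissible
walks inside it. Step~2 gives $s\delta(\delta-1)^2/2\leq3s^2$. Hence
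$(\delta-1)^3\leq6r$, as required.
\end{proof}

\section{Subdivisions that need many tests}\label{s:many}

In this section, $k$ and $n$ are integers with $1\leq k\leq d/2$ and $n\geq k$.
With $x\in X$ we associate the polynomial
\begin{equation}\label{e:poly}
q_x(t):=t^{2k}+x_{2k}t^{2k-1}+\cdots+x_2t+x_1.
\end{equation}
For $i\in[n]$ and $S\subseteq[n]$, define functions on $X$ by
\begin{equation}
y_i(x):=-q_x(i),\qquad
\theta_S:=\frac{y(S)}{|S|+1},\qquad
\theta:=\max_{S\subseteq[n]}\theta_S,\qquad
w_i:=(y_i-\theta)_+.
\end{equation}
By interpolation, the values of any $2k$ or fewer of the affine functions $y_i$
can be prescribed freely. The domain and the pieces are the polyhedra
\begin{subequations}\label{e:BB}
\begin{align}
D&:=\menge{x\in X}{\textstyle\sum_{i\in J}q_x(i)\geq\frac12
\text{ for all }J\subseteq[n]\text{ with }|J|=k+1};\\
A_S&:=\menge{x\in D}{\theta(x)=\theta_S(x)},
\quad\text{where $S\subseteq[n]$ and $|S|\leq k$.}
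\end{align}
\end{subequations}
We also set
\begin{equation}
P(x):=\menge{i\in[n]}{y_i(x)>\theta(x)}\quad\text{and}\quad
Z(x):=\menge{i\in[n]}{y_i(x)=\theta(x)}.
\end{equation}

\begin{lemma}\label{l:pieces}
The following hold:
\begin{enumerate}
\item\label{l:pieces1} $\theta=w_1+\cdots+w_n$. Moreover, $\theta_S(x)=\theta(x)$
if and only if $P(x)\subseteq S\subseteq P(x)\cup Z(x)$.
\item\label{l:pieces2} $|P(x)\cup Z(x)|\leq k$ for every $x\in D$.
\item\label{l:pieces3} The sets $A_S$ form a subdivision of $D$, and their
interiors are pairwise disjoint.
\item\label{l:pieces4} If $|S|=k-1$ and $j\in[n]\smallsetminus S$, then the set
\begin{equation}
\Sigma_{S,j}:=\menge{x\in\inte D}{P(x)=S\text{ and }Z(x)=\{j\}}
\end{equation}
is nonempty.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:pieces1}: The inequality $\theta\geq\theta_S$ is equivalent to
$\theta\geq\sum_{i\in S}(y_i-\theta)$, with the same cases of equality. At each
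point, equality holds for some $S$. The largest value of the last sum is
$w_1+\cdots+w_n$, and it is attained exactly for the sets $S$ stated.

\ref{l:pieces2}: Since $\theta\geq\theta_\emp=0$, we have $q_x(i)\leq0$ for
$i\in P(x)\cup Z(x)$. On $D$, this cannot happen for $k+1$ indices.

\ref{l:pieces3} and \ref{l:pieces4}: By \ref{l:pieces1} and \ref{l:pieces2}, the
sets $A_S$ cover $D$. If $S\neq S'$ have at most $k$ elements each, then
$\theta_S-\theta_{S'}$ is a nontrivial combination of at most $2k$ of the $y_i$. It
is therefore nonconstant, and $A_S\cap A_{S'}$ lies in a hyperplane.

For $U\subseteq[n]$ with $|U|=k$, choose $x_U\in X$ such that
$q_{x_U}(t)=\prod_{i\in U}(t-i)^2$. Then $y_i(x_U)=0$ for $i\in U$, and
$y_i(x_U)\leq-1$ otherwise. Hence $x_U\in\inte D$. Moving slightly away from $x_U$,
we can give $(y_i)_{i\in U}$ any sufficiently small values, while we stay in
$\inte D$ and the other $y_i$ stay negative. Let $\eta>0$ be small.

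Given $S$ with $|S|\leq k$, choose $U\supseteq S$. Prescribe $y_i=\eta$ on $S$ and
$y_i=-\eta$ on $U\smallsetminus S$. At the resulting point, $S$ is the only
maximizer in the definition of $\theta$. Thus $\inte A_S\neq\emp$. Given $(S,j)$ as
in \ref{l:pieces4}, take $U=S\cup\{j\}$. Prescribe $y_i=\eta$ on $S$ and
$y_j=(k-1)\eta/k$. Then $\theta=(k-1)\eta/k$, so the point lies in $\Sigma_{S,j}$.
\end{proof}

\begin{proposition}\label{p:lower}
The subdivision \eqref{e:BB} has $\sum_{s=0}^k\binom ns$ pieces, and each of its
test sets has at least $k\binom nk$ points.
\end{proposition}
\begin{proof}
There are $k\binom nk$ sets $\Sigma_{S,j}$, and they are pairwise disjoint. Fix one
of them. It suffices to find a nonconvex $f\in V$ that satisfies \eqref{e:test} on
$(\inte D)\smallsetminus\Sigma_{S,j}$. Set
\begin{equation}
f:=\sum_{i=1}^nc_iw_i,\quad\text{where}\quad
c_i:=\begin{cases}
k+1,&\text{if }i\in S;\\
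k-2/k,&\text{if }i=j;\\
k,&\text{otherwise.}
\end{cases}
\end{equation}
On a piece $A_{S'}$, the function $w_i$ equals $y_i-\theta_{S'}$ if $i\in S'$, and
it vanishes otherwise. Hence $f\in V$.

For $P\subseteq[n]$ with $p:=|P|\leq k-1$ and for $i\in[n]\smallsetminus P$, set
$\gamma(P,i):=(p+1)c_i-c(P)$. We claim that
\begin{equation}\label{e:signs}
\gamma(P,i)<0\quad\Leftrightarrow\quad(P,i)=(S,j).
\end{equation}
Indeed, $\gamma(S,j)=(k^2-2)-(k^2-1)=-1$. Three cases remain.

\emph{Case 1:} $i\neq j$. Then $\gamma(P,i)\geq(p+1)k-p(k+1)=k-p>0$.

\emph{Case 2:} $i=j$ and $p\leq k-2$. Then $\gamma(P,j)\geq k-p-2(p+1)/k>0$.

\emph{Case 3:} $i=j$, $p=k-1$, and $P\neq S$. Then $c(P)\leq k^2-2=kc_j$.

This proves \eqref{e:signs}. Now let $x\in\inte D$, and write $P:=P(x)$, $Z:=Z(x)$
and $p:=|P|$. Near $x$, we have $w_i=y_i-\theta$ for $i\in P$, and $w_i=0$ for
$i\notin P\cup Z$. Lemma~\ref{l:pieces}\ref{l:pieces1} thus gives
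$\theta=\theta_P+w(Z)/(p+1)$ near $x$. It follows that
\begin{equation}\label{e:near}
f=\sum_{i\in P}c_i(y_i-\theta_P)+\frac1{p+1}\sum_{i\in Z}\gamma(P,i)\,w_i
\quad\text{near }x.
\end{equation}
(If $Z\neq\emp$, then $p\leq k-1$ by Lemma~\ref{l:pieces}\ref{l:pieces2}.) The first
sum is affine. The functions $w_i$ in the second sum are nonnegative and vanish at
$x$. By \eqref{e:local} and \eqref{e:signs}, condition \eqref{e:test} holds at $x$
unless $P=S$ and $j\in Z$. In that event, Lemma~\ref{l:pieces}\ref{l:pieces2} forces
$Z=\{j\}$, so $x\in\Sigma_{S,j}$.

Finally, take $x\in\Sigma_{S,j}$. By \eqref{e:near}, $f$ differs from $-w_j/k$ by
an affine function near $x$. The function $-w_j/k$ has a maximum at $x$. It is not
constant near $x$, because $x\in A_{S\cup\{j\}}$ and $w_j>0$ on the interior of
this piece. Hence $f$ is not convex.
\end{proof}

\section{Main results}\label{s:main}

\begin{theorem}[main result I: few tests suffice]\label{t:main1}
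Let $d\geq2$. Every subdivision in $\RR^d$ with $N$ pieces (recall \eqref{e:AA})
has a test set (recall Definition~\ref{d:test}) with at most
\begin{equation}
\min\big\{d(N-1),\,4N^{4/3}\big\}
\end{equation}
points. Each of these points can be taken in the relative interior of a wall,
where \eqref{e:test} is a single linear inequality.
\end{theorem}
\begin{proof}
Let $m$ and $r$ be as in Section~\ref{s:cone}. By Lemma~\ref{l:describe} and
Lemma~\ref{l:span}, the cone $C$ is described by the inequalities $\lambda_e\geq0$
for at most $m+2(N-r)$ walls. By Lemma~\ref{l:wall}\ref{l:wall1}, one relative
interior point from each of these walls gives a test set. Since $d\geq2$ and
$r\leq N$, Theorem~\ref{t:facets} yields
\begin{subequations}
\begin{align}
m+2(N-r)&\leq d(r-1)+d(N-r)=d(N-1);\\
m+2(N-r)&\leq2N+6^{1/3}N^{4/3}\leq4N^{4/3}.
\end{align}
\end{subequations}
This proves both bounds.
\end{proof}

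\begin{remark}[an explicit rule]
Suppose that the pieces are the distinct cells of some convex piecewise affine
function, as is the case for a Voronoi diagram. Then $L=V$, and the proof of
Proposition~\ref{p:graph} tells us which walls to test. Let a small ball come to
rest in each $Q_a$, and test the at most $d$ walls that carry the facets in
$\mcB(Q_a)$. This takes one projection onto a polytope for each piece, and it
requires no knowledge of $V$ or of $g$.
\end{remark}

The \emph{deformation cone} of a polytope $K\subseteq\RR^d$, also called its closed
type cone \cite{McM}, consists of the support functions that are linear on the
normal cone at each vertex of $K$. It is usually described by one inequality for
each edge of $K$, and in dimension four there can already be $\binom N2$ edges on
$N$ vertices \cite{Gale}.

\begin{corollary}\label{c:type}
Let $d\geq2$. The deformation cone of a polytope in $\RR^d$ with $N$ vertices has
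at most $\min\{d(N-1),4N^{4/3}\}$ facets.
\end{corollary}
\begin{proof}
The normal cones at the vertices form a subdivision of $\RR^d$. Its cone $C$ is the
direct sum of the deformation cone and the constant functions. Apply
Theorem~\ref{t:facets}.
\end{proof}

\begin{theorem}[main result II: many tests are needed]\label{t:main2}
Let $d\geq2$. The following hold, even if only subdivisions into polyhedra with
pairwise disjoint interiors are allowed:
\begin{enumerate}
\item\label{t:main2a} For fixed $d$, we have
$\tau(d,N)\geq\big(\lfloor d/2\rfloor-o(1)\big)N$ as $N\to\infty$.
\item\label{t:main2b} If $N\geq8$, then
$\tau(d,N)\geq\frac N4\min\big\{\lfloor d/2\rfloor,\lfloor\frac13\log_2N\rfloor\big\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $k$, set $B(n):=\sum_{s=0}^k\binom ns$ and let $n$ be the largest integer with
$B(n)\leq N$. If $1\leq k\leq d/2$ and $n\geq k$, then Proposition~\ref{p:lower}
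gives
\begin{equation}\label{e:ratio}
\tau(d,N)\geq k\binom nk\geq kN\,\frac{\binom nk}{B(n+1)}.
\end{equation}

\ref{t:main2a}: Take $k=\lfloor d/2\rfloor$. As $N\to\infty$, we have $n\to\infty$,
and the fraction in \eqref{e:ratio} tends to $1$.

\ref{t:main2b}: Let $k$ be the minimum in the statement. Since
$B(3k)\leq2^{3k}\leq N$, we have $n\geq3k$. Hence
$\binom n{s-1}\leq\frac12\binom ns$ for $1\leq s\leq k$, and so
$B(n)\leq2\binom nk$. Pascal's rule gives $B(n+1)\leq2B(n)$. The fraction in
\eqref{e:ratio} is therefore at least $\frac14$.
\end{proof}

\begin{corollary}
If $d\geq2$ and $N\geq2^{d+1}$, then $\frac1{20}dN\leq\tau(d,N)\leq d(N-1)$.
\end{corollary}
\begin{proof}
Both $\lfloor d/2\rfloor$ and $\lfloor(d+1)/3\rfloor$ are at least $d/5$. Combine
Theorem~\ref{t:main1} with Theorem~\ref{t:main2}\ref{t:main2b}.
\end{proof}

\begin{remark}[earlier work]\label{r:earlier}
The wall criterion of Lemma~\ref{l:wall} is classical for fans and triangulations
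(see, e.g., \cite{DRS,PPPP}), and it is stated for polyhedral partitions in
\cite[Section~3]{GMSG}. For triangulations, it already gives a bound of order $dN$,
because a simplex has only $d+1$ facets. Redundancies among the wall inequalities
have been determined for particular simplicial fans; see \cite{PPPP}. For general
convex pieces, we know of no earlier bound of smaller order than $N^2$ in any
dimension $d\geq3$. Exceptional sets for arbitrary locally convex functions, which
is a different question, are studied in \cite{PR,TT}.

Several of our tools are borrowed. The correspondence between faces of $C$ and
coarser subdivisions is standard for type cones and secondary cones \cite{DRS,McM}.
Counting by means of the constraints that determine an optimum is common in
computational geometry; see, e.g., \cite{Cla}. In the coordinates $y_i$, the pieces
of Section~\ref{s:many} come from the complementary cones of a positive definite
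matrix (the identity plus the all-ones matrix), which partition $\RR^n$ by
\cite{STW}. The squared polynomials used there are the usual device for showing
that cyclic polytopes are neighborly \cite{Gale}.
\end{remark}

\begin{remark}[what remains open]
For fixed $d$, our bounds place the limit points of $\tau(d,N)/N$ between
$\lfloor d/2\rfloor$ and $d$, but they do not identify the constant. If $d$ is
unrestricted, then \eqref{e:summary} leaves a gap between the orders $N\log N$ and
$N^{4/3}$. Also, the domains used in Theorem~\ref{t:main2} are proper subsets of
$X$, so we do not claim that the factor $d$ is needed in Corollary~\ref{c:type}.
\end{remark}

\section{Quadratic components}\label{s:quad}

Theorem~\ref{t:main1} does not extend to the piecewise linear-quadratic functions
that are among the applications of \cite{BLP}.

\begin{example}
For every $N\geq2$, there is a subdivision in $\RR^4$ into $N$ polyhedra with
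pairwise disjoint interiors such that every pair $\{i,j\}$ is a wall and has the
following property. Some nonconvex function, which is convex and quadratic on each
piece, satisfies \eqref{e:test} at all $x\in\inte D$ with $I(x)\neq\{i,j\}$.
Consequently, at least $\binom N2$ tests are needed for quadratic components,
whereas $4(N-1)$ suffice for affine ones.
\end{example}
\begin{proof}
Define $q_x$ by \eqref{e:poly} with $k=2$. Set $y_l(x):=-q_x(l)$ for $l\in[N]$, and
$\varphi:=\max_ly_l$. Let $D$ be the set of all $x\in\RR^4$ such that
$q_x(l)\geq0$ for all $l\in[N]$ and $\sum_{l\in J}q_x(l)\geq1$ for all
three-element sets $J\subseteq[N]$. The pieces are
\begin{equation}
A_l:=\menge{x\in D}{\varphi(x)=y_l(x)}.
\end{equation}
For $i\neq j$, let $x^{ij}$ be the point with polynomial
$(t-i)^2(t-j)^2+\frac1{10}$. Then $x^{ij}\in\inte D$ and $I(x^{ij})=\{i,j\}$. Since
$y_i-y_j$ is nonconstant, the pieces have nonempty and pairwise disjoint interiors,
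and $\{i,j\}$ is a wall.

Fix $i\neq j$, and set
\begin{equation}
u(x):=q_x(i)+q_x(j)-\tfrac13\quad\text{and}\quad f:=u\varphi+\rho\|\cdot\|^2,
\end{equation}
where $\rho$ is so large that all the quadratics $p_l:=uy_l+\rho\|\cdot\|^2$ are
convex. The components of $f$ are $f_l:=p_l+\iota_{A_l}$. Let $x\in\inte D$.

\emph{Case 1:} $u(x)\geq0$. Fix $l_0\in I(x)$. For $l\in I(x)$ and $x'\in A_l$, we
have
\begin{equation}
\scal{\nabla p_{l_0}(x)-\nabla p_l(x)}{x'-x}
=u(x)\big(y_{l_0}(x')-y_l(x')\big)\leq0.
\end{equation}
Hence $\nabla p_{l_0}(x)\in\partial f_l(x)$, and \eqref{e:test} holds.

\emph{Case 2:} $u(x)<0$. An index $l\in I(x)\smallsetminus\{i,j\}$ would satisfy
$q_x(l)\leq q_x(i)<\frac13$. This would give $q_x(i)+q_x(j)+q_x(l)<1$, which is
impossible on $D$. Thus $I(x)\subseteq\{i,j\}$. If $I(x)\neq\{i,j\}$, then $I(x)$ is
a singleton and \eqref{e:test} holds.

Finally, $f=p_i+u\,(y_j-y_i)_+$ near $x^{ij}$, and $u(x^{ij})=\frac15-\frac13<0$.
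Along a line that crosses the wall at $x^{ij}$, the slope of $f$ therefore jumps
down. So $f$ is not convex.
\end{proof}

\end{document}
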